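# A Bézout Bound on the Minimax Pointwise Redundancy of Constrained Models Over Large Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We bound the minimax pointwise redundancy of every model family whose probabilities satisfy polynomial constraints. If the family lies in an algebraic set of dimension $k$ and degree $\Delta$, its redundancy is at most that of the memoryless family on $k+1$ symbols, plus $\log\Delta$, plus $2k+1/2$ bits. This holds for every sequence length and alphabet size, needs no regularity condition, and allows arbitrary side information. Without the last term the bound is attained. Our second result is that, for memoryless families of codimension $c$, the last term can be replaced by $O(c)$. Thus each polynomial constraint is worth at least as much as deleting a symbol, up to the logarithm of its degree and an absolute constant. Both results are proved by integrating over the complex solutions of the constraints.**

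***Index Terms*—Algebraic models, constrained families, large alphabet, minimax pointwise redundancy, Monge–Ampère measure, tree function.**

## I. Introduction

A familiar rule of universal coding charges $\frac12\log n$ bits for each free parameter, where $n$ is the sequence length and $\log:=\log_2$. The rule is usually proved for a fixed smooth family as $n\to\infty$. Over a large alphabet, the terms it hides may exceed the term it displays.

For the family of all memoryless models on $m$ symbols this difficulty has been resolved. Following Orlitsky and Santhanam [16], Szpankowski and Weinberger [21] found precise asymptotics of its minimax pointwise redundancy $d_{n,m}$ in every range of $m$. They then asked what is gained from partial knowledge of the source, and analyzed the family in which some symbol probabilities are known.

Partial knowledge takes many other forms. We may know marginals, moments, a collision probability, conditional independences, or a bound on the rank of a transition matrix. All of these are polynomial constraints, and in this paper we treat them together.

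Let $\mathcal A$ be an alphabet of finite size $m$. A *model* $P$ gives a distribution $P(\cdot|s)$ on $\mathcal A$ for each $s$ in an arbitrary set of *contexts*. At time $i$, a code sees $s_i$ and assigns a distribution to $x_i$, which may depend on the past. Let $Q(x_1^n|s_1^n)$ be the product of the probabilities it assigns. Ignoring integer lengths, the minimax pointwise redundancy of a family $\mathcal S$ is

$$R_n^*(\mathcal S)=\inf_Q\ \sup_{s_1^n,\,x_1^n}\ \sup_{P\in\mathcal S}\ \log\frac{\prod_iP(x_i|s_i)}{Q(x_1^n|s_1^n)}. \tag{1}$$

Upper bounds on (1) apply to Markov and finite-state models, whose contexts are functions of the past. With a single context the family is *memoryless*, and Shtarkov [19] showed that

$$R_n^*(\mathcal S)=\log D_n(\mathcal S),\qquad D_n(\mathcal S):=\sum_{x_1^n}\sup_{P\in\mathcal S}P(x_1^n). \tag{2}$$

Earlier results on constrained families are of three kinds.

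- *Asymptotic expansions.* Rissanen [17] and Takeuchi and Barron [22] treat a fixed regular family. Drmota, Shamir, and Szpankowski [7] treat a polytope over a fixed alphabet. These error terms are not uniform over families.
- *Bounds from convexity.* Mixtures of $k+1$ fixed models have redundancy at most $d_{n,k+1}$ [15]. For a convex family of dimension $k$, exponential weights give about $k\log n$ [9].
- *Bounds from algebra.* The sum (2) is at most the dimension of the span of the $n$-fold products, so Chardin's bound [3] gives $D_n\le\Delta\binom{n+k}{k}$ in dimension $k$ and degree $\Delta$. For $k=o(n)$ this charges twice the correct price per parameter. The covering bounds for algebraic sets in [23] contain a term of order $k\log m$.

We show that the quantity computed in [21] controls all algebraic families. By Theorem 1,

$$R_n^*(\mathcal S)\le d_{n,k+1}+\log\Delta+2k+\tfrac12 ,$$

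whatever the alphabet and the contexts. When only a few constraints are imposed on a large alphabet, an error of $2k$ may hide their effect. Theorem 2 removes this defect for memoryless families. If $c=m-1-k$ is the number of independent constraints, then

$$R_n^*(\mathcal S)\le d_{n,k+1}+\log\Delta+O(\min\{n,k,c\})$$

with an absolute constant. The value $d_{n,k+1}+\log\Delta$ is attained for all $n$, $k$, and $\Delta$.

Section II collects the tools. Section III states and discusses the two theorems, and Section IV proves them.

## II. Background

Write $D_{n,m}=2^{d_{n,m}}$. Let $T(z)=ze^{T(z)}$ be the tree function, and let $B(z)=\sum_j j^jz^j/j!=1/(1-T(z))$. Then $D_{n,m}=(n!/n^n)[z^n]B(z)^m$ by [20], [21]. Lagrange inversion gives $[z^n]B(z)^{k+1}=[y^n]e^{ny}(1-y)^{-k}$, and hence the known formula (cf. [14])

$$D_{n,k+1}=\sum_{j=0}^n\binom nj\frac{k(k+1)\cdots(k+j-1)}{n^j}=\mathbf E\Big(1+\frac Gn\Big)^n. \tag{3}$$

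Here $k\ge1$, and $G$ has density $g^{k-1}e^{-g}/\Gamma(k)$.

*Lemma 1:* Let $n,k\ge1$.

a) $D_{n,k+1}\ge(1+k/n)^n$ and $D_{n,k+1}\ge2^{-1/2}(en/k)^{k/2}$.

b) $D_{n,k+2}\le(1+n/k)D_{n,k+1}$.

c) Let $n\ge2k$, let $T\in(0,1)$ solve $n(1-T)^2=kT$, and put $t=T-1-\ln T$ and $\beta=B(e^{-1-t})=1/(1-T)$. Then $0<t<1$, $\beta\ge\sqrt{n/k}$, and $D_{n,k+1}\ge\beta^ke^{tn-1}$.

*Proof:* The first bound in a) is Jensen's inequality. For the second, $n\ln(1+g/n)\ge g-g^2/(2n)$ gives

$$D_{n,k+1}\ge(2n)^{k/2}\,\Gamma(k/2+1)/\Gamma(k+1).$$

Now apply Stirling's formula, whose remainder is decreasing. Part b) follows by comparing the sums in (3) term by term.

In c) we have $T\ge1/2$, and the claims on $t$ and $\beta$ follow. Put $\varphi(g)=n\ln(1+g/n)-Tg$. A change of scale in (3) gives $D_{n,k+1}=\beta^k\,\mathbf Ee^{\varphi(\beta G)}$. The variable $\beta G$ has mean $g_0=n(1-T)/T$ and variance $n/T\le2n$. Since $\varphi(g_0)=tn$ and $\varphi''\ge-1/n$, we get $\mathbf E\varphi(\beta G)\ge tn-1$. Jensen's inequality completes the proof. □

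The *degree* of a complex algebraic set is the sum of the degrees of its irreducible components. By Bézout's inequality [10], the degree of an intersection is at most the product of the degrees.

An upper semicontinuous function is *plurisubharmonic* (psh) if it is subharmonic on every complex line. We normalize $dd^c=(i/\pi)\partial\bar\partial$. Let $X\subset\mathbb C^M$ be algebraic of pure dimension $j\ge1$. We use three classical facts, due mainly to Lelong and to Bedford and Taylor; see [2], [4], and [6, Ch. III].

**(F1)** Integration over the regular part of $X$ is a closed positive current $[X]$. Thus Stokes' formula holds on $X$ with no contribution from singular points.

**(F2)** Let $\mathbb B(x,\rho)$ be the closed ball with center $x$ and radius $\rho$. The ratio

$$\nu(x,\rho)=\frac{\operatorname{vol}_{2j}(X\cap\mathbb B(x,\rho))}{\pi^j\rho^{2j}/j!}$$

is at most $\deg X$. It is at least $1$ if $x\in X$.

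**(F3)** For continuous psh $u$, the Monge–Ampère measure $\mathrm{MA}(u)=(dd^cu)^j\wedge[X]$ is a positive measure on $X$. It depends locally on $u$, and is weakly continuous under locally uniform convergence. For $\ell_{x,\rho}(z)=\ln\max\{|z-x|,\rho\}$, the mass of $\mathrm{MA}(\ell_{x,\rho})$ on $\mathbb B(x,\rho)$ is $\nu(x,\rho)$.

The following comparison is also standard.

*Lemma 2:* Let $u,v$ be continuous psh functions that agree outside a compact set $E$. Then $\mathrm{MA}(u)(E)=\mathrm{MA}(v)(E)$. If $u\le v$ and $h$ is continuous and psh, then $\int_Eh\,\mathrm{MA}(u)\le\int_Eh\,\mathrm{MA}(v)$.

*Proof:* For smooth functions, (F1) gives

$$\int h\,\big(\mathrm{MA}(v)-\mathrm{MA}(u)\big)=\int(v-u)\,dd^ch\wedge\sum_{i=0}^{j-1}(dd^cu)^i\wedge(dd^cv)^{j-1-i}\wedge[X].$$

The right side vanishes for $h=1$ and is nonnegative for $u\le v$. Both conclusions pass to continuous functions by mollification and (F3). Finally, the two measures agree outside $E$. □

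## III. Main Results

A *complex model* is an array of complex numbers $z(a|s)$ with $\sum_az(a|s)=1$ for every $s$ and

$$N(z):=\sup_s\sum_{a}|z(a|s)|<\infty. \tag{4}$$

Thus $N\ge1$, with equality for ordinary models. We call $\mathcal S$ a *$(k,\Delta)$-family* if it is contained in an algebraic subset $X$ of a finite-dimensional complex affine space $H$ of complex models, with $\dim X\le k$ and $\deg X\le\Delta$. Throughout, $k\ge1$. Since $\mathcal S$ may be any subset of $X$, inequality constraints come at no charge.

### A. Families of Given Dimension and Degree

For $r>1$ define

$$A(r)=\frac{(r+1)^{3/2}}{r\,(r-1)^{1/2}}>1 .$$

*Theorem 1:* For every $(k,\Delta)$-family $\mathcal S$, every $n\ge1$, and every $r>1$,

$$R_n^*(\mathcal S)\le\log\Delta+k\log A(r)+n\log r. \tag{5}$$

Moreover, the following hold.

i) For $n\ge k/2$,

$$R_n^*(\mathcal S)\le\frac k2\log\frac{en}{k}+\log\Delta+2k. \tag{6}$$

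ii) For all $n$,

$$R_n^*(\mathcal S)\le d_{n,k+1}+\log\Delta+\min\Big\{2k+\frac12,\ \frac{5n}2\Big\}. \tag{7}$$

iii) For all $k$ and $\Delta$, some memoryless $(k,\Delta)$-family has $R_n^*=d_{n,k+1}+\log\Delta$ for every $n$.

### B. Discussion of Theorem 1

*Significance and Related Work:* The theorem determines the largest redundancy in dimension $k$ and degree $\Delta$ to within $2k+1/2$ bits. The family may be singular, nonconvex, or disconnected. Its Fisher information may degenerate or be unbounded.

The code is a Bayes mixture whose prior depends on $n$ and is allowed to leave the family. Takeuchi and Barron [22] also enlarge the family, by exponential tilting. Our enlargement consists of the normalized absolute values of complex solutions of the constraints. We make no claim about computational cost.

*Parametric Families:* The degree is easy to bound when a parametrization is given.

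*Corollary 1:* Suppose that $P_\theta(a|s)=f_{a,s}(\theta)/f(\theta)$, where $f$ and all $f_{a,s}$ are polynomials of degree at most $q\ge1$, and $\theta$ ranges over any subset of $\mathbb R^k$ on which these are models. Then for $n\ge k/2$,

$$R_n^*\le\frac k2\log\frac{en}k+k\log(4q).$$

The term $k\log q$ is needed even for memoryless polynomial families. Let $\phi$ be twice the Chebyshev polynomial of degree $q$, so that $\phi^{-1}[0,1]$ consists of $q$ disjoint intervals in $[-1,1]$. Give $k+1$ symbols the probabilities $(1-\epsilon)\phi(\theta_a)$, $a\le k$, and $(1-\epsilon)(1-\sum_a\phi(\theta_a))$. Give $2k$ further symbols the probabilities $\epsilon(1\pm\theta_a)/(2k)$.

The admissible parameters form $q^k$ disjoint compact sheets, each covering the whole simplex on the first $k+1$ symbols. The further symbols identify the sheet with probability tending to one, uniformly in $\theta$. Splitting a sequence into its two subsequences, as in [21, Lemma 3], gives

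$$D_n\ge(1-o(1))\,q^k(1-\epsilon)^{k/2}D_{n,k+1}\qquad(n\to\infty).$$

*Quantum Sources:* The same proof yields an operator inequality.

*Corollary 2:* Let $\mathcal S$ be a set of density matrices, of any finite size, contained in a complex algebraic set of dimension at most $k$ and degree at most $\Delta$. For $n\ge k/2$ there is a mixture $\omega_n$ of $n$-fold tensor powers of states such that

$$\varrho^{\otimes n}\preceq\Delta\,(16en/k)^{k/2}\,\omega_n\qquad\text{for all }\varrho\in\mathcal S .$$

Inequalities of this kind underlie the postselection technique [5] and universal quantum coding [8]. There the factor is governed by the dimension of the Hilbert space, which does not appear here.

### C. Memoryless Families With Few Constraints

*Theorem 2:* There is an absolute constant $C$ with the following property. Let $\mathcal S$ be a memoryless $(k,\Delta)$-family over $m\ge k+1$ symbols, and put $c=m-1-k$. Then for every $n\ge1$,

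$$R_n^*(\mathcal S)\le d_{n,m-c}+\log\Delta+C\min\{n,k,c\} \tag{8}$$

and

$$R_n^*(\mathcal S)\le d_{n,m}-\frac c2\log\frac nm+\log\Delta+Cc. \tag{9}$$

### D. Discussion of Theorem 2

*The Value of Partial Knowledge:* Suppose that we know $c$ polynomial equations, of degrees $q_1,\dots,q_c$, whose complex solution set has codimension $c$ in the hyperplane $\sum_ap_a=1$. Then

$$R_n^*(\mathcal S)\le d_{n,m-c}+\sum_{i=1}^c\log q_i+O(c)$$

in every range of $m$ and $n$. For example, knowing the collision probability $\sum_ap_a^2$ brings the redundancy down to at most $d_{n,m-1}+O(1)$. Knowing both marginals of a distribution on $b\times b$ pairs brings it down to at most $d_{n,(b-1)^2+1}+O(b)$.

The constrained family of [21] has $\Delta=1$, and its redundancy tends to $d_{n,m-c}$ as the $c$ known probabilities tend to zero. In this limit it is therefore the hardest family with $c$ linear constraints, up to $O(c)$ bits.

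*Related Inequalities:* The proof bounds the probability that a random type falls near an algebraic set, with no loss in the ambient dimension. Rudelson and Vershynin [18] proved bounds of this kind for linear subspaces. Kane [12] bounded the Gaussian surface area of an algebraic hypersurface by a multiple of its degree. Here we need arbitrary codimension, arbitrary degree, and a discrete distribution at once.

## IV. Proofs of Main Theorems

### A. Proof of Theorem 1

The likelihood of a sequence is a polynomial on $H$, so its absolute value is psh. We construct one measure on $X$ against which every nonnegative continuous psh function satisfies a mean value inequality at every model of $\mathcal S$.

The first ingredient is the function $V=\operatorname{arccosh}N$. For a single context it is Baran's extremal function of the simplex [1].

*Lemma 3:* The function $V$ is continuous and psh on $H$.

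*Proof:* Since $N$ is the restriction of a norm on the linear span of $H$, it is continuous. A continuous supremum of psh functions is psh, so we may consider one context.

Restrict to a complex line $z(\zeta)$ and discard the coordinates that vanish identically. Where $N>1$ and all $z_a\ne0$,

$$\partial N=\frac12\sum_a\frac{\bar z_a}{|z_a|}z_a',\qquad\partial\bar\partial N=\frac14\sum_a\frac{|z_a'|^2}{|z_a|}.$$

Using $\sum_az_a'=0$, the Cauchy–Schwarz inequality, and $\sum_az_a=1$, we get

$$|\partial N|^2\le\Big(\sum_a|z_a|\,\Big|\frac{\bar z_a}{|z_a|}-\frac1N\Big|^2\Big)\,\partial\bar\partial N=\Big(N-\frac1N\Big)\partial\bar\partial N .$$

This is equivalent to $\partial\bar\partial V\ge0$. Where $N=1$, the function $V$ attains its minimum, so the sub-mean inequality is trivial. The finitely many zeros of the $z_a$ are removable because $V$ is continuous. □

The next lemma is in the spirit of Demailly's Lelong–Jensen formula [6]. Its point is that the measure does not depend on $x$ and the constant does not depend on $H$.

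*Lemma 4:* For every $r>1$ there is a positive measure $\mu$ on $X\cap\{N\le r\}$, of mass at most $\Delta$, such that

$$h(x)\le A(r)^k\int h\,d\mu \tag{10}$$

for all $x\in\mathcal S$ and all continuous psh $h\ge0$ on $H$.

*Proof:* We may add the measures of the components, so assume that $X$ is irreducible, of dimension $j\le k$, and meets $\mathcal S$. If $j=0$, take a point mass. Otherwise identify $H$ with some $\mathbb C^M$ and set

$$E=\{N\le r\},\qquad V_r=V-\operatorname{arccosh}r,\qquad U=\max\{V_r,0\}.$$

The set $E$ is compact. Let $\mu$ be the restriction of $\mathrm{MA}(U)$ to $E$.

*Step 1: The mass.* Choose $\rho$ with $E\subset\{|z|<\rho\}$, and let $\epsilon>0$. The psh function $\max\{U,(1+\epsilon)\ln(|z|/\rho)\}$ equals $U$ near $E$. Since $U\le\ln|z|+O(1)$ at infinity, it equals $(1+\epsilon)(\ell_{0,\rho'}-\ln\rho)$ outside $\mathbb B(0,\rho')$ for large $\rho'$. Lemma 2, (F2), and (F3) give $\mu(E)\le(1+\epsilon)^j\deg X$. Let $\epsilon\to0$.

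*Step 2: A function with a pole at $x$.* Write $N(z)=\max_{\lambda\in\Lambda}|\lambda(z)|$, where $\Lambda$ is the dual unit ball. Note that $|\lambda(x)|\le1$. On $\{N<r\}$ define the Carathéodory-type function

$$F(z)=\max_{\lambda\in\Lambda}\ \ln\left|\frac{r\,(\lambda(z)-\lambda(x))}{r^2-\overline{\lambda(x)}\,\lambda(z)}\right| .$$

It is psh and negative, and it is finite and continuous away from $x$. Near $x$ it is at most $\ln|z-x|+O(1)$.

Choose $\lambda$ with $|\lambda(z)|=N(z)$. In the unit disk we have $|(\alpha-\alpha')/(1-\bar\alpha'\alpha)|\ge(|\alpha|-|\alpha'|)/(1-|\alpha\alpha'|)$, and the right side decreases in $|\alpha'|$. Hence

$$F(z)\ge\ln\frac{r\,(N(z)-1)}{r^2-N(z)}\qquad(1<N(z)<r).$$

As a function of $N$, this lower bound vanishes at $N=r$ and has derivative $(r+1)/(r(r-1))$ there. The function $V_r$ also vanishes at $N=r$, with derivative $(r^2-1)^{-1/2}$. The ratio of the two derivatives is $A(r)$. So for any fixed $A>A(r)$, we have $AV_r\le F\le0$ when $N$ is slightly less than $r$.

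Let $W=F$ on $\{N<r\}$ and $W=AV_r$ elsewhere. Then $W$ is continuous away from $x$. Near a point with $N=r$ it dominates the psh function $AV_r$, with equality at that point. Thus $W$ satisfies the sub-mean inequality there, and is psh on $H$. Also $W\le AU$, with equality outside $E$.

*Step 3: Comparison.* Fix $0<\theta<1$ and a ball $\mathbb B(x,\rho_0)\subset\{N<r\}$. Choose $L$ so that $\theta\ln\rho_0-L<W$ on its boundary. For $\rho<\rho_0$, let $u=\max\{W,\theta\ell_{x,\rho}-L\}$ in this ball and $u=W$ outside it.

Because $\theta<1$, we have $u=\theta\ell_{x,\rho}-L$ on a neighborhood of $x$ that does not depend on $\rho$. The function $u$ is continuous and psh, and $u\le AU$ with equality outside $E$. For small $\rho$, Lemma 2, (F2), and (F3) give

$$A^j\int h\,d\mu\ \ge\ \int_Eh\,\mathrm{MA}(u)\ \ge\ \theta^j\min_{\mathbb B(x,\rho)}h .$$

Let $\rho\to0$, $\theta\to1$, and $A\to A(r)$. Since $A(r)^j\le A(r)^k$, this proves (10). □

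We now define the code. To $z\in H$ associate the model

$$P_z(a|s)=\frac{|z(a|s)|}{\sum_b|z(b|s)|},$$

and let $Q$ be the Bayes mixture of these models with prior proportional to $\mu$. On the support of $\mu$ the denominators are at most $r$. For $P\in\mathcal S$, apply (10) to $h(z)=\prod_i|z(x_i|s_i)|$. This gives

$$\prod_iP(x_i|s_i)\le A(r)^kr^n\int\prod_iP_z(x_i|s_i)\,d\mu(z)\le\Delta A(r)^kr^n\,Q(x_1^n|s_1^n),$$

which is (5). It remains to choose $r$.

CASE: $n\ge k/2$

Take $r=1+k/(2n)\le2$. Since $(r+1)^3/r^2\le8$ on $[1,2]$, we have $A(r)^2\le16n/k$. Also $r^n\le e^{k/2}$. This proves (6). By Lemma 1a), the excess over $d_{n,k+1}+\log\Delta$ is at most $2k+1/2$.

CASE: Arbitrary $n$

Take $r=1+2k/n$. Then

$$2\ln A(r)=2\ln\Big(1+\frac1r\Big)+\ln\Big(1+\frac2{r-1}\Big)\le\frac4{r-1}=\frac{2n}k .$$

Hence $A(r)^kr^n\le(2e)^n(1+k/n)^n\le(2e)^nD_{n,k+1}$. The excess is at most $n\log(2e)<5n/2$, which is less than $2k$ when $n<k/2$. This proves (7).

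For iii), take $\Delta$ disjoint alphabets of size $k+1$ and all distributions supported on one of them. This family lies in a union of $\Delta$ affine spaces of dimension $k$, and its sum (2) is $\Delta D_{n,k+1}$. □

*Proof of Corollary 1:* The parametrization maps $\mathbb C^k\setminus\{f=0\}$ into a finite-dimensional space of arrays. Let $X'$ be the Zariski closure of its image, of dimension $j\le k$. A generic affine subspace of codimension $j$ meets $X'$ in $\deg X'$ points, all in the image. Their preimage is defined by $j$ equations of degree at most $q$, so it has at most $q^j$ irreducible components. Thus $\deg X'\le q^k$. Intersect $X'$ with the complex affine hull of the family and apply (6). □

*Proof of Corollary 2:* Let $H$ consist of the complex matrices of trace one. Take the orthonormal bases $s=(e_a)$ as contexts, with $z(a|s)=\langle e_a,ze_a\rangle$. Diagonalizing the unitary factor in the polar decomposition of $z$ shows that $\operatorname{tr}|z|=\operatorname{tr}|z^*|\le N(z)$. For any vector $\psi$, the mixed Schwarz inequality gives

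$$h(z):=|\langle\psi,z^{\otimes n}\psi\rangle|\le\tfrac12\big\langle\psi,\big(|z|^{\otimes n}+|z^*|^{\otimes n}\big)\psi\big\rangle .$$

By (10), every $\varrho^{\otimes n}$ is dominated by $\frac12A(r)^k\int(|z|^{\otimes n}+|z^*|^{\otimes n})\,d\mu$. This operator has trace at most $\Delta A(r)^kr^n$. Take $r=1+k/(2n)$. □

### B. Proof of Theorem 2

We can now afford a constant factor for each constraint, but no loss for each free parameter. We therefore begin with two Gaussian inequalities that are exact for real linear subspaces. Their proof adapts Huisken's monotonicity argument [11] to an anisotropic weight.

Write $u=\xi+i\eta$ for the real and imaginary parts of $u$. Integrals over an algebraic set are taken with respect to its Euclidean volume, which is counting measure in dimension zero.

*Lemma 5:* Let $Y\subset\mathbb C^M$ be algebraic of pure dimension $d$, and let $0<\tau\le1$. Then

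$$\int_Ye^{-\tau|\xi|^2-|\eta|^2}\le\pi^d\tau^{-d/2}\deg Y. \tag{11}$$

Moreover, for $u_0\in Y$ and $v\in\mathbb C^M$,

$$\int_Ye^{-|u-v|^2}\ge\pi^de^{-|u_0-v|^2}. \tag{12}$$

*Proof:* The case $d=0$ is trivial. Let $\Phi=a|\xi|^2+b|\eta|^2$ with $a,b>0$, and let $h=e^{\operatorname{Re}\lambda}$ with $\lambda$ complex linear. Define

$$J(a,b)=(ab)^{d/2}\int_Yhe^{-\Phi}.$$

Let $\mathcal L$ be the Laplacian on the regular part of $Y$. Real parts of holomorphic functions are harmonic on $Y$, and $\mathcal L|u|^2=4d$. Hence $\mathcal Lh\ge0$ and $\mathcal L\Phi=2d(a+b)$.

By (F1), $\int_Yh\,\mathcal Le^{-\Phi}=\int_Ye^{-\Phi}\mathcal Lh\ge0$. The integration by parts is justified by Gaussian decay and (F2). The gradient along $Y$ is no longer than the ambient gradient, so

$$\int_Yhe^{-\Phi}\big(4a^2|\xi|^2+4b^2|\eta|^2-2d(a+b)\big)\ge0 .$$

This says that $J$ is nondecreasing along the flow $\dot a=-a^2$, $\dot b=-b^2$, on which $1/a$ and $1/b$ grow at the same rate.

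For (11), take $h=1$ and start at $(\tau,1)$. Along the flow $a\le b$ and $b/a\to1$. By (F2),

$$J(\tau,1)\le J(a,b)\le(b/a)^{d/2}J(a,a)\le(b/a)^{d/2}\pi^d\deg Y,$$

and we pass to the limit.

For (12), translate $u_0$ to the origin and take $h=e^{2\operatorname{Re}\langle u,v\rangle}$. By (F2), $J(1,1)\ge\liminf_{a\to\infty}J(a,a)\ge\pi^d$. Multiplying by $e^{-|v|^2}$ gives (12). □

Our weight will be Gaussian only up to a constant factor in each coordinate. A direct comparison would lose this factor $M$ times. The next lemma shows that it is lost only in the codimension. For $u=\xi+i\eta\in\mathbb C$, put $g(u)=e^{-\tau\xi^2-\eta^2}$, and let $\gamma=(\sqrt\tau/\pi)g$ be the corresponding probability density.

*Lemma 6:* Let $Y$ and $\tau$ be as in Lemma 5. Let $p$ be a probability density on $\mathbb C$ with $\gamma/K\le p\le K\gamma$, where $K>1$. Then

$$\int_Y\prod_{i=1}^Mp(u_i)\le\Big(\frac{K^2\sqrt\tau}{\pi}\Big)^{M-d}\deg Y .$$

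*Proof:* Given a pair $(f_i,p_i)$ of nonnegative functions for each coordinate, define

$$\mathcal I_Y=\sum_{|I|=d}\ \int_{\mathbb C^I}\ \prod_{i\in I}p_i(y_i)\sum_{u\in Y:\,u_I=y}\ \prod_{i\notin I}f_i(u_i)\ dy .$$

The inner sum is finite for almost all $y$, and $\mathcal I_Y$ is linear in each pair.

By Wirtinger's theorem [4], the volume form of $Y$ is the sum of the pullbacks of the volume forms of the coordinate spaces $\mathbb C^I$. Thus $\mathcal I_Y=\int_Y\prod_ip_i(u_i)$ when $f_i=p_i$ for all $i$. In particular, (11) says that $\mathcal I_Y\le\deg Y$ when every pair is $(g,\gamma)$.

This bound survives if, for $i$ in some set $Z$, the pair is replaced by $(0,p')$ with $p'$ any probability density. Indeed, only sets $I\supset Z$ then contribute. Hence $\mathcal I_Y$ is an average, over $y\in\mathbb C^Z$, of the same expression for the slice $Y\cap\{u_Z=y\}$ with all pairs equal to $(g,\gamma)$. Almost every slice is empty or has pure dimension $d-|Z|$. Its degree is at most $\deg Y$ by Bézout's inequality, so (11) applies to it.

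Now write $p=K^{-1}\gamma+(1-K^{-1})p'$, where $p'$ is a probability density. The pair $(g/K,p)$ is a convex combination of $(g,\gamma)$ and $(0,p')$. By linearity in each coordinate, $\mathcal I_Y\le\deg Y$ when every pair is $(g/K,p)$. Finally, $p\le(K^2\sqrt\tau/\pi)(g/K)$, and each term of $\mathcal I_Y$ contains exactly $M-d$ factors $f_i$. □

We now connect these lemmas with the generating function $B$. Fix $0<t<1$ and put

$$w_l=\frac{l^le^{-l}}{l!},\qquad\beta=B(e^{-1-t})=\sum_{l\ge0}w_le^{-tl},\qquad\tau=\frac t{1+t}.$$

Let $\kappa$ take the value $l$ with probability $w_le^{-tl}/\beta$. Let $v=\pm\sqrt\kappa$ with a fair sign. Given $v$, let $u\in\mathbb C$ have density $e^{-|u-v|^2}/\pi$. Denote the unconditional density of $u$ by $p$.

*Lemma 7:* There is an absolute constant $K>1$ such that $\beta\sqrt\tau\le K$, $\gamma/K\le p\le K\gamma$, and

$$\max_l\Pr\{\kappa=l\mid u\}\le\frac K{1+|\xi|}. \tag{13}$$

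*Proof:* Write $\asymp$ for equality up to absolute constant factors. Stirling's formula gives $w_l\asymp(1+l)^{-1/2}$, so $\beta\sqrt\tau\asymp1$. With $\xi'=\xi/(1+t)$, completing the square gives

$$p(u)=\frac{g(u)}{2\pi\beta}\,S(\xi'),\qquad S(\xi')=\sum_{l\ge0}\sum_\pm w_l\,e^{-(1+t)(\pm\sqrt l-\xi')^2}.$$

The points $\pm\sqrt l$ in any closed unit interval have total weight $\asymp1$. Hence $S\asymp1$ and $p\asymp\gamma$.

The conditional probability of $l$ is the share of $S(\xi')$ due to $l$. This is $O\big((1+\sqrt l)^{-1}e^{-(\sqrt l-|\xi'|)^2}\big)$, which is $O(1/(1+|\xi|))$. □

To fix the sequence length we use the following inequality of Madiman, Melbourne, and Roberto [13]. Suppose that independent integer-valued variables have largest atoms $M_i$, and that their sum has largest atom $M_*$. Then, for an absolute constant $c_0>0$,

$$M_*^{-2}-1\ge c_0\sum_i(M_i^{-2}-1). \tag{14}$$

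We can now prove the theorem. It is trivial for $c=0$, so let $c\ge1$. By (7), it suffices to prove (8) with $Cc$ as its last term, together with (9). Let $C_0=4K^6$.

CASE: $n\ge C_0m$

First suppose that $\mathcal S$ lies in an irreducible $X$ of dimension $j\le k$. Set

$$Y=\{u\in\mathbb C^m:\ (u_1^2/n,\dots,u_m^2/n)\in X\}.$$

The squaring map is finite and open, so $Y$ has pure dimension $j$. The map extends to a morphism of projective space that pulls hyperplanes back to quadrics and has at most $2^m$ points in each fiber. The projection formula therefore gives

$$2^j\deg Y\le2^m\deg X. \tag{15}$$

Grouping the sequences in (2) by their counts $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_m)$, we have

$$D_n(\mathcal S)=\frac{n!\,e^n}{n^n}\sum_{\kappa_1+\dots+\kappa_m=n}\ \prod_iw_{\kappa_i}\ \sup_{P\in\mathcal S}e^{-n\,\mathrm{KL}(\boldsymbol\kappa/n\,\|\,P)},$$

where the divergence is in nats. It dominates the squared Hellinger distance:

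$$n\,\mathrm{KL}(\boldsymbol\kappa/n\,\|\,P)\ge\sum_i\big(\sqrt{\kappa_i}-\sqrt{nP(i)}\big)^2 .$$

For any choice of signs $v_i=\pm\sqrt{\kappa_i}$, the point $u_0=(\pm\sqrt{nP(i)})_i$ with the same signs lies in $Y$. By (12), the supremum above is at most $\pi^{-j}\int_Ye^{-|u-v|^2}$.

Average over the signs, and let $(\kappa_i,u_i)$ be independent copies of the pair in Lemma 7. We obtain

$$D_n(\mathcal S)\le\frac{n!\,e^n}{n^n}\,\beta^me^{tn}\pi^{m-j}\int_Y\Pr\Big\{\sum_i\kappa_i=n\ \Big|\ u\Big\}\prod_ip(u_i). \tag{16}$$

On $Y$ we have $\sum_iu_i^2=n$, and so $\sum_i\xi_i^2\ge n$. Given $u$, the $\kappa_i$ are independent. By (13), their largest atoms satisfy

$$\sum_i(M_i^{-2}-1)\ge\frac n{K^2}-m\ge\frac n{2K^2}.$$

By (14), the conditional probability in (16) is $O(n^{-1/2})$. This cancels the factor $n!\,e^n/n^n=O(\sqrt n)$. Lemmas 6 and 7 and (15) now give, for an absolute constant $C_1$,

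$$D_n(\mathcal S)\le C_1\beta^me^{tn}(2K^2\sqrt\tau)^{m-j}\deg X\le C_1(2K^3)^{m-j}\beta^je^{tn}\deg X .$$

If $\beta\ge2K^3$, the last expression is nondecreasing in $j$. Summing over the components of a general $X$, we conclude that

$$D_n(\mathcal S)\le C_1(2K^3)^{c+1}\,\Delta\,\beta^ke^{tn} \tag{17}$$

whenever $0<t<1$ and $\beta\ge2K^3$.

Choose $t$ as in Lemma 1c). Then $\beta\ge\sqrt{n/k}\ge2K^3$ and $\beta^ke^{tn}\le eD_{n,k+1}$, so (17) gives (8). Next choose $t$ as in Lemma 1c) with $m-1$ in place of $k$. Then $\beta\ge\sqrt{n/m}\ge2K^3$ and $\beta^ke^{tn}\le e\beta^{-c}D_{n,m}$, so (17) gives (9).

CASE: $n<C_0m$

Here (9) follows from $R_n^*(\mathcal S)\le d_{n,m}$. If $c>k$, then (8) follows from (7). If $c\le k$, then $m\le3k$, and Lemma 1b) gives

$$R_n^*(\mathcal S)\le d_{n,m}\le d_{n,k+1}+c\log(1+3C_0).$$

This completes the proof of Theorem 2. □

*Remark 1:* The Jeffreys integral satisfies the Bézout bound with no error term. Let $X$ be irreducible of dimension $k$, discard the symbols whose probability vanishes on $X$, and take $n=1$ in the definition of $Y$. The real points of $Y$ lie on the unit sphere. By Crofton's formula, their $k$-dimensional volume is at most $\frac12\operatorname{vol}(\mathbb S^k)\deg Y$. The positive orthant carries a fraction $2^{-m}$ of this volume, and Fisher lengths are twice Euclidean lengths in $u$. By (15), the Fisher volume of the family is at most

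$$\tfrac12\operatorname{vol}(\mathbb S^k)\deg X=\frac{\pi^{(k+1)/2}}{\Gamma((k+1)/2)}\,\deg X .$$

This is $\deg X$ times the value for $k+1$ symbols. Hence, whenever Rissanen's expansion [17] holds for a fixed memoryless $(k,\Delta)$-family, we have $R_n^*(\mathcal S)\le d_{n,k+1}+\log\Delta+o(1)$.

*Remark 2:* We have not optimized the constants. We do not know whether the last term in (8) can be dropped for every $n$, even when $\Delta=1$.
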